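# Nonparametric Bayesian inference for ergodic diffusions with hidden factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar diffusion model is fitted to one coordinate of an ergodic multidimensional diffusion, so that the data are in general not Markov. We show that on a compact window the sufficient statistic is contiguous to that of a genuine scalar diffusion. For every sequence of priors on the window, the posterior therefore contracts at exactly the same rates as in the well-specified model. The proof rests on a functional central limit theorem in total variation for the square root of local time.

## 1 Introduction

This paper concerns nonparametric Bayes procedures for the drift $\theta$ in the model

$$dX_t=\theta(X_t)\,dt+dW_t, \tag{1.1}$$

applied to data that do not satisfy any equation of this form. We observe a path $X^T=(X_t:t\le T)$ and let $T\to\infty$. The process $X$ is one coordinate of an ergodic diffusion whose other coordinates are hidden. This is the usual situation when (1.1) is fitted to an interest rate or to a reaction coordinate of a molecule, as in Papaspiliopoulos et al. (2012).

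Much is known when the model is correct. Contraction rates were obtained by Van der Meulen et al. (2006), and for Riemann–Liouville priors by Panzar and Van Zanten (2009). Later work treats periodic drifts and adaptation (Pokern et al. (2013), Van Waaij and Van Zanten (2016)), discrete data (Nickl and Söhl (2017)) and fully observed multidimensional processes (Nickl and Ray (2020), Giordano and Ray (2022)). All these papers assume that the observed process is Markov.

Under misspecification a posterior can be inconsistent (Grünwald and Van Ommen (2017)), and credible sets can have the wrong coverage (Kleijn and Van der Vaart (2012)). The general theories of Kleijn and Van der Vaart (2006) and Shalizi (2009) give sufficient conditions for convergence, to be verified for the prior at hand. Misspecified parametric drift models are treated by McKeague (1984) and Kutoyants (2004). In the nonparametric diffusion setting the issue was raised by Panzar and Van Zanten (2009). They conjectured that a fixed prior on a compact window, which misspecifies the drift outside it, attains the optimal rate on the window. They suggested that a misspecification theory for diffusions might be needed to decide this.

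We give such a theory, which also allows the Markov property to fail and puts no condition on the prior. On a window $J$ the likelihood depends on the data only through the local time on $J$ and the end point of the path. We prove that the law of this statistic and its law under a suitable scalar diffusion are mutually contiguous. This holds although the laws of the full paths separate, and although the statistic is infinite-dimensional. Hence every statement about the posterior that holds with probability tending to one in the well-specified model remains true in the presence of hidden factors, and conversely. Limit laws that are insensitive to perturbations of the drift of order $T^{-1/2}$ carry over unchanged. As an application we prove the conjecture, both in its original form, which turns out to be elementary, and with hidden factors.

The main step is a limit theorem for the local time $L_T$. If $\mu$ is the stationary density of $X$, then $\sqrt{L_T}-\sqrt{T\mu}$ converges *in total variation* on $C(J)$ to a Gaussian process whose law is equivalent to that of a Brownian motion. For scalar diffusions, weak convergence of local time was established by Van der Vaart and Van Zanten (2005), and Dalalyan and Reiss (2006) proved asymptotic equivalence with a Gaussian experiment. In that case local time is Markov in the space variable at suitable stopping times, by the Ray–Knight theorems. With hidden factors this structure is lost, and weak convergence would not imply contiguity.

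We replace it by an integration by parts formula, obtained by deforming space and time. The use of Girsanov's theorem for this purpose goes back to Bismut (1981). The action of such deformations on local time appears in Warren and Yor (1998). In our coordinates it is the action behind Shavgulidze's quasi-invariant measures, see Bogachev (2010). The passage from integration by parts to compactness and to total variation follows the ideas of Da Prato et al. (1992) and Nourdin and Poly (2013).

Section 2 states the assumptions and results. Section 3 develops the general tools, and Section 4 contains the proofs of the main results.

## 2 Main results

### 2.1 Model assumptions

We observe the first coordinate $X$ of the solution $Z=(X,Y)$ in $\mathbb R^d$, $d\ge1$, of

$$dZ_t=b(Z_t)\,dt+a(Z_t)\,dW_t,\qquad Z_0=(x_0,y_0), \tag{2.1}$$

where $W$ is a $d$-dimensional Brownian motion. The statistician knows none of $d$, $b$, $a$. We write $P$ for the underlying law and $\mathcal A$ for the generator, and assume the following.

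**(A1)** The function $b$ is locally Lipschitz, with $|b(z)|+|\nabla b(z)|\le C(1+|z|)$. The matrix function $a$ is $C^2$, and $a$, $a^{-1}$ and the first two derivatives of $a$ are bounded. The first row of $a$ is $(1,0,\dots,0)$.

**(A2)** There are an invariant law $\pi$ and a function $V\ge1$, dominating every polynomial up to a constant, such that $\pi(V)<\infty$ and $|\mathbb E_zf(Z_t)-\pi(f)|\le CV(z)e^{-ct}$ whenever $|f|\le V$. Here $c>0$.

**(A3)** The first marginal of $\pi$ has a positive density $\mu$ with a locally Lipschitz derivative.

Given (A1), condition (A2) holds if $\limsup_{|z|\to\infty}\langle b(z),z\rangle/|z|<0$, see Down et al. (1995). Condition (A3) is automatic for $d=1$. By interior elliptic estimates it also holds if the coefficients are smooth with bounded derivatives.

The condition on the first row says that $dX_t=b_1(Z_t)\,dt+dW^1_t$, so that the quadratic variation does not refute (1.1). If $X$ has stochastic volatility, this form is obtained by using the observable clock $\langle X\rangle$ and rotating $W$. The results then apply with $T$ measured in that clock. The hidden factors may feed back on $X$ and be correlated with it, and no separation of time scales is assumed.

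The natural target of inference is the Markovian projection (cf. Gyöngy (1986))

$$\theta^*(x)=\mathbb E_\pi\big(b_1(Z)\mid X=x\big)=\frac{\mu'(x)}{2\mu(x)}.$$

The second equality follows from $\pi(\mathcal Af)=0$ for functions $f$ of $x$ alone.

Fix a compact interval $J$. We call $\theta_0$ a *Markov version* of $X$ on $J$ if it is Lipschitz, $\limsup_{|x|\to\infty}\theta_0(x)\operatorname{sign}(x)<0$, and the invariant density $\mu_0$ of (1.1) with drift $\theta_0$ has the same distribution function as $\mu$ on $J$. Then $\theta_0=\theta^*$ on $J$. A Markov version always exists, since $\mu|_J$ can be extended by exponential tails of the right masses. If $\theta^*$ itself has the first two properties, we may take $\theta_0=\theta^*$. We write $P_\theta$ for the law of (1.1) started at $x_0$.

### 2.2 The posterior distribution

Let $\Pi_T$ be any prior on $L^2(J)$, with functions extended by zero. The statistician uses model (1.1) and computes

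$$\Pi_T(B\mid X^T)=\frac{\int_Bp_\theta\,\Pi_T(d\theta)}{\int p_\theta\,\Pi_T(d\theta)},\qquad \log p_\theta=\int_0^T\theta(X_t)\,dX_t-\frac12\int_0^T\theta^2(X_t)\,dt.$$

The likelihood factorizes over disjoint sets. So this is also the marginal posterior on $J$ for a prior on the line under which $\theta1_J$ and $\theta1_{J^c}$ are independent.

The law of $X^T$ is absolutely continuous relative to Wiener measure. In particular $X$ has a jointly continuous occupation density $L_t(x)$. For smooth $\theta$ supported in $J$, Itô's formula gives

$$\log p_\theta=\int_{x_0}^{X_T}\theta(x)\,dx-\frac12\int_J(\theta'+\theta^2)(x)L_T(x)\,dx.$$

This is a function of

$$S_T=(L_T|_J,\,X_T^J),$$

where $x^J$ denotes the point of $J$ nearest to $x$. The map $\theta\mapsto\log p_\theta$ is continuous in Wiener probability on $L^2(J)$, so it has a version that is jointly measurable in $(\theta,S_T)$. Hence the posterior is a function of $S_T$, and it is the same function under $P$ and under $P_{\theta_0}$.

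### 2.3 Contiguity and contraction rates

Two families of laws are mutually contiguous if the same sequences of events have vanishing probability under both.

**Theorem 2.1.** *Assume (A1)–(A3) and let $\theta_0$ be a Markov version of $X$ on $J$. As $T\to\infty$, the laws of $S_T$ under $P$ and $P_{\theta_0}$ are mutually contiguous. Moreover:*

*(i) For all priors $\Pi_T$ on $L^2(J)$ and all Borel sets $B_T$,*

$$\Pi_T(B_T\mid X^T)\xrightarrow{P}0\quad\text{if and only if}\quad\Pi_T(B_T\mid X^T)\xrightarrow{P_{\theta_0}}0.$$

*(ii) Let $U_T$ be measurable functions of $S_T$ with values in $\mathbb R^k$. Suppose that for every $f\in C_c^\infty(\mathbb R)$ they converge in distribution under $P_{\theta_0+f/\sqrt T}$, to a limit that does not depend on $f$. Then they converge to that limit under $P$.*

Take for $B_T$ a ball around $\theta^*$, or its complement. Then (i) shows that upper and lower bounds for contraction rates, in any metric, are the same with and without hidden factors. Contiguity applies equally to empirical Bayes posteriors, Bayes factors and kernel estimators on $J$, since these are functions of $S_T$. It also limits model checking: a test based on $S_T$ that rejects with probability tending to one under $P$ does so under $P_{\theta_0}$ as well.

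Part (ii) applies to the indicator that a credible set contains $\theta^*$. As a simple example, let the prior be a step function with independent standard normal heights on $m_T$ equal bins, where $T^{1/3}\ll m_T\ll T$. By the martingale central limit theorem, the usual credible interval for $\theta(x)$ covers $\theta_0(x)$ with asymptotically nominal probability under every $P_{\theta_0+f/\sqrt T}$. It therefore does so under $P$, without any variance correction.

Theorem 2.1 is derived from the following result. Let $\gamma_J$ be the law on $C(J)$ of a two-sided Brownian motion issued from a standard normal value at a point of $J$. Different base points give equivalent laws.

**Theorem 2.2.** *Assume (A1)–(A3) and put*

$$G_T(x)=\sqrt{L_T(x)}-\sqrt{T\mu(x)},\qquad x\in J.$$

*There is a centered Gaussian law $\mathcal N$ on $C(J)$, equivalent to $\gamma_J$, such that the law of $(G_T,X_T)$ converges to $\mathcal N\otimes\mu$ in total variation.*

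The law $\mathcal N$ does depend on the hidden factors. Consider

$$dX_t=(Y_t-X_t)\,dt+dW^1_t,\qquad dY_t=-Y_t\,dt+dW^2_t.$$

Here $\mu=N(0,3/4)$ and $\theta^*(x)=-2x/3$. The limiting variance of $T^{-1/2}\int_0^TX_t\,dt$ is $2$ under $P$ and $9/4$ under $P_{\theta^*}$. By (3.1) below, the variances still differ if $x$ is replaced by $x1_J(x)$ with $J$ large and symmetric. So the two laws of $S_T$ need not merge, and in (ii) convergence for $f=0$ alone is not enough.

Finally, let $J=[-M,M]$ and $\alpha>0$. Let $\Pi$ be the modified Riemann–Liouville prior of Panzar and Van Zanten (2009) on this fixed window, that is, the law of

$$(2M)^\alpha\sum_{k=0}^{\lceil\alpha\rceil}N_k\Big(\frac{x+M}{2M}\Big)^k+\int_0^{x+M}(x+M-y)^{\alpha-1/2}\,dB_y,\qquad x\in J,$$

with independent standard normal variables $N_k$ and an independent Brownian motion $B$.

**Corollary 2.3.** *Consider either of the following settings.*

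*(a) $dX_t=\theta_0(X_t)\,dt+\sigma(X_t)\,dW_t$, where both coefficients are Lipschitz, $\limsup_{|x|\to\infty}\theta_0(x)\operatorname{sign}(x)<0$, and $\sigma$ is bounded away from zero and infinity. The likelihood is computed with the known $\sigma$.*

*(b) Conditions (A1)–(A3) hold and $\theta_0=\theta^*$ on $J$.*

*If $\theta_0|_J\in C^\alpha(J)$, then for $K$ large enough*

$$\Pi\big(\theta:\|\theta-\theta_0\|_{L^2(J)}>KT^{-\alpha/(1+2\alpha)}\mid X^T\big)\to0\quad\text{in probability.}$$

Case (a) is the conjecture of Panzar and Van Zanten. All our results concern a fixed window and continuous observations. We do not claim contiguity for windows that grow with $T$.

## 3 Some general results for local times and Wiener measure

In this section and in Sections 4.1–4.3 we assume (A1)–(A3), take $T\ge1$, and translate space so that $x_0=0$. Constants $C$ do not depend on $T$, whereas constants $C_T$ may.

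### 3.1 Bounds for additive functionals and local time

By the Cauchy–Schwarz inequality, the mixing bound in (A2) also holds for $\sqrt V$, with a smaller $c$. Hence all moments of $Z_t$ are bounded in $t$, and

$$\mathbb E\Big|\int_0^T\big(f(Z_t)-\pi(f)\big)\,dt\Big|^2\le CT\qquad\text{if }|f(z)|\le(1+|z|)^2. \tag{3.1}$$

Divided by $\sqrt T$, these integrals are asymptotically centered normal (Glynn and Meyn (1996)).

Let $I$ be a compact interval. For Lipschitz functions $k$ vanishing outside $I$, put

$$[k]=\|k\|_2^{1/4}\|k'\|_2^{3/4}.$$

We call a random linear functional $\Lambda_T$ of such functions *tame* if it has a version satisfying $|\Lambda_T(k)|\le\sqrt T\,K_T[k]$ for all $k$ simultaneously, where $\sup_T\mathbb EK_T^2<\infty$.

**Lemma 3.1.** *(i) If $\mathbb E\Lambda_T(k)^2\le CT\|k\|_\infty^2$ for all $k$, then $\Lambda_T$ is tame.*

*(ii) The functional $k\mapsto\int_0^Tk'(X_t)\big(b_1(Z_t)-\theta^*(X_t)\big)\,dt$ is tame.*

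*Proof.* (i) The sine series $k=\sum_mk_me_m$ on $I$ converges uniformly, and $\sum m^{3/2}k_m^2\le C[k]^2$ by Hölder's inequality. So $\sum k_m\Lambda_T(e_m)$ is a version of $\Lambda_T(k)$, and we can take $TK_T^2=C\sum m^{-3/2}\Lambda_T(e_m)^2$.

(ii) Let $\vartheta\in C_c^\infty(\mathbb R)$ equal one on $I$, and put $g(z)=\vartheta(x)(b_1(z)-\theta^*(x))$. Expand $k$ in a Fourier series on an interval containing the support of $\vartheta$. The differentiated series converges in $L^2$ and $L_T$ is bounded, so we may integrate term by term. As in (i), it then suffices to show that, uniformly in $\omega\in\mathbb R$,

$$\mathbb E\Big|\int_0^T\omega e^{i\omega X_t}g(Z_t)\,dt\Big|^2\le CT.$$

The integrand is centered under $\pi$, by the definition of $\theta^*$. So (3.1) covers $|\omega|\le1$.

For $|\omega|>1$, let $g_\omega$ be a mollification of $g$ at scale $1/|\omega|$. Each of $|\omega||g-g_\omega|$, $|g_\omega|$, $|\nabla g_\omega|$ and $|\nabla^2g_\omega|/|\omega|$ is at most $C(1+|z|)$. Since $(aa^\top)_{11}=1$, the function $u=-2\omega^{-1}e^{i\omega x}g_\omega$ satisfies

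$$\mathcal Au=\omega e^{i\omega x}g+r,\qquad|r|\le C(1+|z|)^2,\qquad|u|+|\nabla u|\le C(1+|z|).$$

From $\pi(\mathcal Au)=0$ we get $\pi(r)=0$. Now apply Itô's formula to $u(Z)$, and (3.1) to $r$. $\square$

**Lemma 3.2.** *We have $\mathbb E\sup_I|L_T-T\mu|^2\le CT$. For every interval $I'\subset I$ of length $\delta$,*

$$\mathbb E\big(\operatorname{osc}_{I'}L_T\big)^4\le CT^2\delta^2+C_T\delta^4.$$

*Proof.* We may assume $0\in I$. Let $m(x)=\int_0^T1_{\{X_t>x\}}\,dW^1_t$. Tanaka's formula reads

$$\tfrac12L_T(x)=(X_T-x)^+-(-x)^+-m(x)-\int_0^T1_{\{X_t>x\}}b_1(Z_t)\,dt.$$

It gives $\mathbb EL_T(x)^8\le CT^8$. By the Burkholder–Davis–Gundy inequality, $\mathbb E|m(x)-m(y)|^4\le CT^2|x-y|^2$. Kolmogorov's chaining argument then yields $\mathbb E(\operatorname{osc}_{I'}m)^4\le CT^2\delta^2$. The oscillation of the last integral is at most $\sup_{t\le T}|b_1(Z_t)|\int_{I'}L_T$, whose fourth moment is at most $C_T\delta^4$. This proves the second claim.

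Put $e=L_T-T\mu$. Since $\pi(1_{\{x>0\}}b_1)=-\mu(0)/2$, Tanaka's formula and (3.1) give $\mathbb Ee(0)^2\le CT$. For positive $x\in I$,

$$e(x)=e(0)+2\int_0^x\theta^*e+2\int_0^T1_{(0,x]}(X_t)\big(b_1(Z_t)-\theta^*(X_t)\big)\,dt+2\big(m(0)-m(x)\big)+O(1).$$

Let $I''$ be a fixed unit interval to the right of $I$. Write $1_{(0,x]}=k_x'+x1_{I''}$, where $k_x$ has support in a fixed compact interval and $[k_x]\le C$. By Lemma 3.1(ii) and (3.1), the supremum over $x$ of the time integral has second moment at most $CT$. Gronwall's lemma gives the first claim for $x>0$, and the case $x<0$ is symmetric. $\square$

### 3.2 Integration by parts for local time

Let $\Psi(x)=\int_0^xdy/\mu(y)$ be the scale function of $\theta^*$. Fix $T$. For $t>0$ and $s\in\mathbb R$, define $x_t(s)$ by

$$\int_0^{x_t(s)}\frac{T}{L_t(x)}\,dx=s,$$

provided there is a solution such that $L_t>0$ on the closed segment from $0$ to $x_t(s)$. Put

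$$\lambda_t(\Psi(x))=\frac{L_t(x)}{T\mu(x)},\qquad\xi_t(s)=\Psi(x_t(s)),\qquad p_t(s)=\log\lambda_t(\xi_t(s)). \tag{3.2}$$

We drop the index $t$ when $t=T$. Note that $\xi'=\lambda(\xi)=e^p$.

Given finitely many points $s_j$, let $\eta_t=(\xi_t(s_j),p_t(s_j))_j$. We write $\xi_j,p_j$ for these coordinates and $x_j$ for $x_t(s_j)$. Functions of $\eta_t$ are set to zero when $\eta_t$ is undefined.

Let $\mathcal V$ be the space of bounded functions $v$ on $\mathbb R$ with $v(0)=0$ and with $v'$ bounded and Lipschitz. For $v\in\mathcal V$ put $\tau^v_t=2\int_0^tv'(X_r)\,dr$.

**Proposition 3.3.** *There are processes $D^v$ in $\mathbb R^d$ and $\Sigma^v$ in $\mathbb R$, linear in $v\in\mathcal V$, such that*

$$\mathbb E|D^v_T|^2\le C\|v\|_{C^1}^2,\qquad\mathbb E\Big|\Sigma^v_T-\frac12\int_0^Tv''(X_t)\,dW^1_t\Big|^2\le CT\|v\|_{C^1}^2, \tag{3.3}$$

*and the following holds. For a smooth, compactly supported function $F(\eta,z)$, put*

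$$\partial_vF=\sum_j\Big(\frac v\mu(x_j)\,\partial_{\xi_j}F+(v'-2\theta^*v)(x_j)\,\partial_{p_j}F\Big)+\nabla_zF\cdot D^v.$$

*If $v,w\in\mathcal V$ have disjoint supports, then, with all processes evaluated at time $T$,*

$$\mathbb E\big[\tau^w(\partial_vF-F\Sigma^v)\big]=\mathbb E\big[\tau^v(\partial_wF-F\Sigma^w)\big]. \tag{3.4}$$

*Proof. Step 1: deformation of the path.* For small $\varepsilon>0$, let $\phi(x)=x+\varepsilon v(x)$, $q_t=\phi'(X_t)\in[1/2,2]$ and $A_t=\int_0^tq_r^2\,dr$. Let $a_1$ be the first column of $a$. By Itô's formula,

$$d\big(v(X)a_1(Z)\big)=\Gamma\,dW+\big(\tfrac12v''(X)a_1(Z)+O(\|v\|_{C^1}(1+|Z|))\big)\,dt.$$

Here $|\Gamma|\le C\|v\|_{C^1}$ and the first row of $\Gamma$ is $(v'(X),0,\dots,0)$. Define

$$Z^\varepsilon=Z+\varepsilon D^\varepsilon,\qquad D^\varepsilon=v(X)a_1(Z)+E^\varepsilon,$$

where $E^\varepsilon_0=0$ and

$$dE^\varepsilon=\Big(\frac{q\,a(Z^\varepsilon)-a(Z)}{\varepsilon}-\Gamma\Big)\,dW-NE^\varepsilon\,dt.$$

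The matrix in brackets is Lipschitz in $E^\varepsilon$ and bounded by $C(\|v\|_{C^1}+|E^\varepsilon|)$, uniformly in $\varepsilon$. For a large constant $N$, depending only on $a$, Itô's formula therefore gives $\sup_t\mathbb E|E^\varepsilon_t|^8\le C\|v\|_{C^1}^8$. The first row of the matrix vanishes, so the first coordinate of $Z^\varepsilon$ is $\phi(X)$. Also $Z_0^\varepsilon=Z_0$, because $v(0)=0$.

By Gronwall's lemma, $D^\varepsilon_t$ converges in $L^2$ as $\varepsilon\to0$, locally uniformly in $t$. The limit $D^v$ solves the same equations with the difference quotient replaced by $v'(X)a(Z)+\nabla a(Z)D^v$. It is linear in $v$ and satisfies the same moment bound.

*Step 2: change of measure.* By construction,

$$dZ^\varepsilon=q\,a(Z^\varepsilon)\,dW+\beta^\varepsilon\,dt,$$

where

$$\beta^\varepsilon=b(Z)+\varepsilon\big(\tfrac12v''(X)a_1(Z)+O(\|v\|_{C^1}(1+|Z|))-NE^\varepsilon\big).$$

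Put $c^\varepsilon=(\varepsilon q)^{-1}a(Z^\varepsilon)^{-1}(\beta^\varepsilon-q^2b(Z^\varepsilon))$, so that

$$dZ^\varepsilon=q\,a(Z^\varepsilon)(dW+\varepsilon c^\varepsilon dt)+q^2b(Z^\varepsilon)\,dt.$$

Let $\mathcal E^\varepsilon$ be the stochastic exponential of $-\varepsilon\int c^\varepsilon\cdot dW$. The pair $(Z,Z^\varepsilon)$ has bounded diffusion coefficients, and its drift and $\varepsilon c^\varepsilon$ grow at most linearly. So Novikov's condition holds on short intervals, and $\mathcal E^\varepsilon$ is a martingale. By Girsanov's theorem and uniqueness for (2.1), the process $Z^\varepsilon\circ A^{-1}$ has the law of $Z$ under the measure with density $\mathcal E^\varepsilon$.

The function $b$ is differentiable almost everywhere, and by ellipticity $Z$ spends no time in null sets. With the moment bounds, this shows that $c^\varepsilon\to c^v$ in $L^2(dt\times P)$ on bounded time intervals. The limit is linear in $v$. Since $a^{-1}a_1=(1,0,\dots,0)^\top$,

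$$c^v=\tfrac12v''(X)(1,0,\dots,0)^\top+O\big((\|v\|_{C^1}+|D^v|)(1+|Z|)\big).$$

Thus $\Sigma^v_t=\int_0^tc^v\cdot dW-2v'(X_t)$ satisfies (3.3).

We also have $(\mathcal E^\varepsilon_t-1)/\varepsilon\to-\int_0^tc^v\cdot dW$ in $L^1$, with norms bounded locally in $t$. Convergence in probability is clear. Uniform integrability follows from

$$\mathcal E-1=2(\sqrt{\mathcal E}-1)+(\sqrt{\mathcal E}-1)^2,\qquad\mathbb E\big(\sqrt{\mathcal E^\varepsilon_t}-1\big)^2\le-\mathbb E\log\mathcal E^\varepsilon_t=O(\varepsilon^2).$$

*Step 3: differentiation.* By the occupation formula, the first coordinate of $Z^\varepsilon\circ A^{-1}$ has local time $\phi'(x)L_t(x)$ at level $\phi(x)$ and time $A_t$. So the deformation sends $x_t(s)$ to $\phi(x_t(s))$, and it preserves the event that this point is defined. Let $\eta^\varepsilon_t$ denote the deformed statistic. By (3.2), the derivative of $F(\eta^\varepsilon_t,Z^\varepsilon_t)$ at $\varepsilon=0$ is $\partial_vF$. The difference quotients are bounded by a multiple of $1+|D^\varepsilon_t|$.

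The functional $\tau^w$ is unchanged by the deformation, because the supports of $v$ and $w$ are disjoint. Hence for $\psi\in C_c^\infty(0,\infty)$,

$$\int\psi(t)\,\mathbb E\big[\tau^w_tF(\eta_t,Z_t)\big]\,dt=\int\mathbb E\big[\mathcal E^\varepsilon_t\,\psi(A_t)\,q_t^2\,\tau^w_tF(\eta^\varepsilon_t,Z^\varepsilon_t)\big]\,dt.$$

Differentiating at $\varepsilon=0$ gives

$$\int\psi(t)\,\mathbb E\big[\tau^w_t(\partial_vF-F\Sigma^v_t)\big]\,dt=-\int\psi'(t)\,\mathbb E\big[\tau^v_t\tau^w_tF\big]\,dt.$$

The right-hand side is symmetric in $v$ and $w$. This proves (3.4) at almost every time $t$.

It remains to check continuity at $t=T$. The processes $\tau$, $D$ and $\Sigma$ are continuous in $L^2$. If $\eta_T$ is defined, then $\eta_t\to\eta_T$ by joint continuity of $L$. By the first Ray–Knight theorem and absolute continuity, $\{L_T>0\}$ is almost surely an open interval containing $0$. If $\eta_t$ stays in a compact set along a sequence $t\to T$, the points $x_j$ accumulate only in this interval, and so $\eta_T$ is defined. Hence $F$ and its derivatives, evaluated at $(\eta_t,Z_t)$, are almost surely continuous at $T$. $\square$

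### 3.3 Convergence in total variation on Wiener space

Let $\gamma$ be the law $\gamma_{[-R,R]}$ with base point $0$. Its Cameron–Martin space $H$ has norm $\|h\|_H^2=h(0)^2+\int h'^2$. Let $H_n\subset H$ consist of the functions that are linear between the points $s_j=jR2^{-n}$, $|j|\le2^n$.

For $\zeta\in C[-R,R]$, let $\zeta^n\in H_n$ be its interpolant, and write $\nu^n$ for the image of a measure $\nu$ under this map. On $H$ the map is the orthogonal projection onto $H_n$, and $\gamma^n$ is the standard Gaussian law on $H_n$. The total variation norm is denoted by $\|\cdot\|$.

**Lemma 3.4.** *Let $\nu_T$ be finite measures on $C[-R,R]$, and let $\delta_T\to0$. Suppose that for each $T$ and all large $n$ there is a compactly supported measure $\nu_{T,n}$ on $H_n$ such that*

$$\|\nu_{T,n}-\nu_T^n\|\le\delta_T,\qquad\int(1+\|\zeta\|_\infty)\,d\nu_{T,n}\le C,$$

*and, for all smooth maps $h:H_n\to H_n$,*

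$$\Big|\int\big(\operatorname{div}h-\langle\zeta,h\rangle_H\big)\,d\nu_{T,n}\Big|\le C\sup_\zeta\|h(\zeta)\|_\infty^{1/4}\|h(\zeta)\|_H^{3/4}+\delta_T\sup_\zeta\|h(\zeta)\|_H, \tag{3.5}$$

*with $C$ independent of $T$ and $n$. Then every sequence $T\to\infty$ has a subsequence along which $\nu_T$ converges in total variation to a measure that is absolutely continuous relative to $\gamma$.*

*Proof.* Fix $m<n$. Elements of $H_n\ominus H_m$ vanish on the coarse grid, so they satisfy $\|h\|_\infty\le C2^{-m/2}\|h\|_H$. Let $O_t$ be the Ornstein–Uhlenbeck semigroup acting on this component, and $\nabla^\perp$ the corresponding gradient.

For $F\in C_c^\infty(H_n)$ with $|F|\le1$, put $h=\int_0^\infty\nabla^\perp O_tF\,dt$. Mehler's formula gives

$$\|h\|_H\le\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}\le2,\qquad\operatorname{div}h-\langle\zeta,h\rangle_H=O_\infty F-F.$$

Insert this in (3.5), take the supremum over $F$, replace $\nu_{T,n}$ by $\nu^n_T$, and let $n\to\infty$. We obtain

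$$\|\nu_T-\nu_T^m\otimes\gamma_m^\perp\|\le C2^{-m/8}+4\delta_T, \tag{3.6}$$

where $\gamma_m^\perp$ is the law of $\zeta-\zeta^m$ under $\gamma$.

Next take $h=F(\zeta^m)e$ in (3.5), with $e$ a unit vector of $H_m$. This gives $|\int\partial_eF\,d\nu^m_{T,n}|\le C_m\|F\|_\infty$. So the measures $\nu^m_{T,n}$ have densities of uniformly bounded variation. They are also tight, and hence relatively compact in $L^1(H_m)$.

Along a diagonal subsequence, $\nu_T^m$ therefore converges in total variation to an absolutely continuous limit for every $m$. By (3.6), $\nu_T$ is Cauchy along this subsequence. Its limit lies within $C2^{-m/8}$ of a measure dominated by $\gamma$, for every $m$. $\square$

In the next lemma, a two-sided process is run first to the right of its base point and then to the left, in a single filtration.

**Lemma 3.5.** *Let $\zeta$ have law $\gamma_J$, and let $\zeta_T\to\zeta$ uniformly in probability. Suppose that $\zeta_T$ is the sum of an initial value, a Brownian motion and an integrated adapted drift. Suppose that the law of the initial value tends to $N(0,1)$ in total variation, and that the $L^2(J)$-norm of the drift tends to zero in probability. Then for every $r\in L^1(\gamma_J)$, the measure $\mathbb E[r(\zeta);\zeta_T\in\cdot\,]$ converges to $r\cdot\gamma_J$ in total variation.*

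*Proof.* Switch the drift off when its squared norm reaches $\epsilon$. This changes $\zeta_T$ with vanishing probability. By Girsanov's theorem, the resulting law has entropy at most $\epsilon/2$ relative to the law without drift. Pinsker's inequality now proves the case $r=1$. For bounded continuous $r$, replace $r(\zeta)$ by $r(\zeta_T)$. Such functions are dense in $L^1(\gamma_J)$. $\square$

## 4 Proofs of the main results

In proving Theorem 2.2 we may enlarge the window. So in Sections 4.1 and 4.2 we take $J=[-M,M]$.

### 4.1 Auxiliary result for the square root of local time

**Proposition 4.1.** *There is a centered Gaussian law $\mathcal N$, equivalent to $\gamma_J$, such that for every $g\in C_c^\infty(\mathbb R^d)$ the measure $\mathbb E[g(Z_T);G_T\in\cdot\,]$ converges to $\pi(g)\mathcal N$ in total variation.*

*Proof.* We may assume $g\ge0$, and we write $g$ for $g(Z_T)$. We verify the conditions of Lemma 3.4 for the process $\zeta=\frac12\sqrt T\,p$, with $p$ as in (3.2).

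*Step 1: the measures.* Choose $R$ with $\Psi(J)\subset[-R/2,R/2]$, and put $I=\Psi^{-1}[-4R,4R]$. By Lemma 3.2, the variables

$$K'_T=\sqrt T\sup_{|y|\le4R}|\lambda(y)-1|$$

are bounded in $L^2$. The event $\Omega_T=\{K'_T\le\sqrt T/10\}$ thus has probability $1-O(1/T)$. On this event $\zeta$ is defined on $[-R,R]$, and $\xi[-R,R]\supset\Psi(J)$.

Let $\vartheta\in C_c^\infty(\mathbb R)$ equal one on $I$. Fix a nondecreasing $w\in\mathcal V$, supported to the right of the support of $\vartheta$, with $2\int w'\mu=1$. Then $\rho=\tau^w_T/T$ is nonnegative and bounded, and $\rho\to1$ in $L^2$ by (3.1). Put

$$\nu_T=\mathbb E[\rho g1_{\Omega_T};\zeta\in\cdot\,].$$

Form $\eta$ from the grid $s_j=j\delta$, $\delta=R2^{-n}$, omitting the constant coordinate $\xi_0=0$. Write $\Delta\xi_j=\xi_j-\xi_{j-1}$, and likewise for other increments.

Let $\chi_n(\eta)\in[0,1]$ be a smooth function of the numbers $p_j$ and $\log(\Delta\xi_j/\delta)$. We take it equal to one if all of them lie in $[-1/5,1/5]$, and equal to zero if one of them lies outside $[-1/2,1/2]$. By mollifying a function of their maximum modulus, we can make it Lipschitz for the maximum norm of these numbers, uniformly in $n$. On its support, $\Delta\xi_j/\delta$ and $\lambda(\xi_j)$ lie in $[1/2,2]$, so that $|\xi_j|\le2R$ and $\|\zeta^n\|_\infty\le CK'_T$. Put

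$$\nu_{T,n}=\mathbb E[\rho g\chi_n;\zeta^n\in\cdot\,].$$

Since $\chi_n=1$ on $\Omega_T$, only condition (3.5) remains to be checked.

*Step 2: deterministic deformations.* Let $\kappa$ be a Lipschitz function vanishing outside $[-4R,4R]$, with $\kappa'$ of bounded variation. Put

$$k=\kappa\circ\Psi,\qquad v(x)=\vartheta(x)\mu(x)\int_0^x\frac{k(y)}{\mu(y)}\,dy.$$

By (A3), $v\in\mathcal V$ and $\|v\|_{C^1}+\|v''-k'\|_\infty\le C\|k\|_\infty$. On $I$ we have $v/\mu=\int_0^\Psi\kappa$ and $v'-2\theta^*v=k$.

By (3.3) and Lemma 3.1, up to a tame functional of $k$,

$$\Sigma^v_T=\frac12\int_0^Tk'(X_t)\big(dX_t-\theta^*(X_t)\,dt\big)=\frac12\int_0^T\kappa'(\Psi(X_t))\,d\Psi(X_t).$$

The semimartingale local time of $\Psi(X)$ at time $T$ is $T\lambda$. By the Itô–Tanaka formula, the last expression equals $-\frac T4\int\lambda\,d\kappa'+\frac12(k(X_T)-k(0))$.

Apply (3.4) to $F(\eta)g(z)$, with $F$ supported in $\{\max|\xi_j|<3R\}$, and divide by $T$. The function $w$ vanishes near the points $x_j$. The terms

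$$\rho\,\nabla g\cdot D^v_T\qquad\text{and}\qquad(\tau^v_T/T)\big(\nabla g\cdot D^w_T-g\Sigma^w_T\big)$$

are tame by Lemma 3.1(i), since $|\tau^v_T|/T\le C\|k\|_\infty$. Writing $\Phi(\eta,y)=F(\eta)\kappa(y)$, we obtain

$$\mathbb E\Big[\rho g\sum_j\Big(\int_0^{\xi_j}\partial_{\xi_j}\Phi(\eta,y)\,dy+\partial_{p_j}\Phi(\eta,\xi_j)\Big)\Big]=\mathbb E\Big[-\rho g\frac T4\int\lambda(y)\,\partial_y^2\Phi(\eta,dy)+\Lambda_T(\Phi(\eta,\cdot))\Big]. \tag{4.1}$$

Here $\Lambda_T$ is a random linear functional that does not depend on $n$ or $F$. It satisfies $|\Lambda_T(\kappa)|\le\sqrt T K_T[\kappa]$, with $K_T$ bounded in $L^2$.

*Step 3: deformations depending on $\eta$.* For $h\in H_n$, let $\kappa_{h,\xi}$ be the continuous, piecewise linear function with knots at the $\xi_j$ and at $\pm3R$ that equals $\kappa_j=2h(s_j)/\sqrt T$ at $\xi_j$ and vanishes outside $(-3R,3R)$. We claim that for smooth $f$ on $H_n$, identity (4.1) holds for

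$$\Phi(\eta,y)=f(\zeta^n)\chi_n(\eta)\kappa_{h,\xi}(y).$$

Indeed, (4.1) is linear in $\Phi$. It extends from sums of products to all smooth functions with compact support in $\{\max|\xi_j|<3R,\ |y|<4R\}$. The convolution in $y$ of the present $\Phi$ with a narrow mollifier is such a function. As the mollifier shrinks, every term converges by dominated convergence. For this we use that $\partial_{\xi_j}\Phi$ is bounded, that $\partial_{p_j}\Phi$ and $\lambda$ are continuous in $y$, that $\partial_y^2\Phi$ is a measure of bounded mass, and that $\Phi(\eta,\cdot)\in H^1$.

We now evaluate the terms, writing $\kappa=\kappa_{h,\xi}$.

(a) The derivatives that fall on $f$ give $\chi_n\partial_hf$.

(b) The derivatives that fall on $\chi_n$ form a directional derivative. In this direction $p_j$ moves at speed $\kappa_j$, and $\log\Delta\xi_j$ moves at the average of $\kappa$ over $[\xi_{j-1},\xi_j]$. So their contribution is at most $C|f|\|\kappa\|_\infty$.

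(c) Differentiating the trapezoidal formula for $\int_0^{\xi_j}\kappa$ gives

$$\int_0^{\xi_j}\partial_{\xi_j}\kappa(y)\,dy=\tfrac12(\kappa_{j-1}-\kappa_j),\qquad j\ge1.$$

For $j\le-1$ the value is $\frac12(\kappa_{j+1}-\kappa_j)$. The sum over $j$ telescopes and is at most $2\|\kappa\|_\infty$ in absolute value.

(d) On the support of $\chi_n$ we have $|\Lambda_T(\kappa)|\le CK_T\|h\|_\infty^{1/4}\|h\|_H^{3/4}$.

(e) Put $\lambda_j=\lambda(\xi_j)$ and $h_j=h(s_j)$. Summation by parts, with the two outer pieces of $\kappa$ bounded separately, gives

$$-\frac T4\int\lambda\,d\kappa'=\frac{\sqrt T}2\sum_j\Delta h_j\frac{\Delta\lambda_j}{\Delta\xi_j}+O(K'_T\|h\|_\infty).$$

On the other hand,

$$\langle\zeta^n,h\rangle_H=\frac{\sqrt T}2\sum_j\Delta h_j\frac{\Delta p_j}\delta+O(K'_T\|h\|_\infty).$$

Let $\omega_j$ be the oscillation of $\lambda$ on $[\xi_{j-1},\xi_j]$. If $\Delta\lambda_j\ne0$, the mean value theorem shows that $\delta/\Delta\xi_j$ and $\Delta p_j/\Delta\lambda_j$ are both values of $1/\lambda$ on this cell, and both lie in $[1/2,2]$. Hence in all cases

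$$\Big|\frac{\Delta\lambda_j}{\Delta\xi_j}-\frac{\Delta p_j}\delta\Big|\le\frac{4\omega_j^2}\delta.$$

By the Cauchy–Schwarz inequality, the two main terms differ by at most $2e_{T,n}\|h\|_H$, where $e_{T,n}^2=T\delta^{-1}\sum_j\omega_j^4$. We set $e_{T,n}=0$ off the support of $\chi_n$.

A cell whose left end lies in $[i\delta,(i+1)\delta)$ is contained in $[i\delta,(i+3)\delta]$, and there are at most two such cells for each $i$. Lemma 3.2, applied to these $O(1/\delta)$ deterministic intervals, gives

$$\mathbb Ee_{T,n}^2\le CT\delta^{-2}\big(\delta^2/T^2+C_T\delta^4\big).$$

This is at most $2C/T$ for all large $n$.

Collecting (a)–(e) and using $\|h\|_\infty\le C\|h\|_H$, we find

$$\int\big(\partial_hf-f\,\langle\zeta,h\rangle_H\big)\,d\nu_{T,n}=\mathbb E\big[f(\zeta^n)\mathcal R(h)\big].$$

Here $\mathcal R$ is a random linear functional on $H_n$ that does not depend on $f$, and

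$$|\mathcal R(h)|\le C(1+K_T+K'_T)\|h\|_\infty^{1/4}\|h\|_H^{3/4}+Ce_{T,n}\|h\|_H.$$

Expand a vector field in an orthonormal basis of $H_n$ and sum the corresponding identities. This proves (3.5) with $\delta_T=C/\sqrt T$.

*Step 4: return to the space variable.* By Lemma 3.4, every sequence $T\to\infty$ has a subsequence along which $\nu_T\to r\cdot\gamma$ in total variation, for some $r\in L^1(\gamma)$. On $\Omega_T$ we have $G_T=\sqrt\mu\cdot(\zeta_T\circ\Psi)$ on $J$, where $\zeta_T$ is the function of $\zeta$ determined by

$$\zeta_T\Big(\int_0^se^{2\zeta(u)/\sqrt T}\,du\Big)=\sqrt T\big(e^{\zeta(s)/\sqrt T}-1\big).$$

Apply this map to a two-sided Brownian motion $\zeta$ on $\mathbb R$ with standard normal $\zeta(0)$. Then $\zeta_T\to\zeta$ locally uniformly, and the law of $\zeta_T(0)$ tends to $N(0,1)$ in total variation. By Itô's formula and a time change, $\zeta_T$ is on each side of $0$ a Brownian motion with drift $1/(2(\sqrt T+\zeta_T))$; this is Lamperti's relation. So Lemma 3.5 applies on $[-R,R]$.

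Since $\rho1_{\Omega_T}\to1$ in $L^1$, the measure $\mathbb E[g;G_T\in\cdot\,]$ converges in total variation along the subsequence. Its limit is dominated by the law of $\sqrt\mu\cdot(\zeta\circ\Psi)$ under $\gamma$. The latter process has a nondegenerate normal value at $0$, unit diffusion coefficient, and a linear drift with bounded coefficient $\pm\theta^*$. Its law is therefore equivalent to $\gamma_J$.

*Step 5: identification of the limit.* For $f\in C(J)$,

$$2\int_Jf\sqrt\mu\,G_T=\frac1{\sqrt T}\int_Jf(L_T-T\mu)-\frac1{\sqrt T}\int_JfG_T^2.$$

The last term tends to zero in probability, by Lemma 3.2. The first term on the right is a normalized additive functional as in (3.1), so it has a centered normal limit. It is asymptotically independent of $Z_T$, as we see by deleting the last $T^{1/4}$ units of time and using (A2).

These linear functionals determine a measure on $C(J)$. Hence all subsequential limits equal $\pi(g)\mathcal N$, for one centered Gaussian law $\mathcal N$. Taking $g$ with $\pi(g)>0$ shows that $\mathcal N\ll\gamma_J$. By the Feldman–Hájek dichotomy, the two Gaussian laws are equivalent. $\square$

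### 4.2 Proof of Theorem 2.2

Proposition 4.1 allows only fixed test functions of the end point. To obtain joint convergence in total variation, we split off a final piece of the path that starts outside $J$. For integers $j\ge1$, consider the disjoint events

$$A_{T,j}=\{X_{T-j}>M,\ X_{T-i}\le M\text{ for }1\le i<j\}.$$

By (A2) their probabilities converge, and by ergodicity the limits sum to one. So it suffices to show that for each $j$, the law of $(G_T,X_T)$ on $A_{T,j}$ converges in total variation to $\mathcal N\otimes m_j$ for some measure $m_j$. Necessarily $\sum m_j=\mu$.

*Step 1: the final piece.* Put $\ell=(L_T-L_{T-j})|_J$. Let $Q_z$ be the sub-probability law of $(\ell,X_T)$ on $A_{T,j}$, given $Z_{T-j}=z$. It does not depend on $T$, and it vanishes unless the first coordinate $x$ of $z$ exceeds $M$.

The measure $Q_z$ is dominated by the corresponding law for a Brownian motion $B$ started at $x$. Such a motion either avoids $M$, in which case $\ell=0$, or first hits $M$ at a time that has a density. Therefore all the $Q_z$ are dominated by

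$$Q=\delta_0\otimes dy+\int_0^\infty\operatorname{Law}_M\big(L^B_t|_J,B_t\big)\,dt,$$

where the subscript indicates that $B_0=M$. By the occupation formula, the integral is a mixture, with weight $dy\,dl$, of the laws obtained by stopping $B$ when its local time at $y$ exceeds $l$.

For this stopped motion we use the two Ray–Knight theorems and the additivity of squared Bessel processes (Revuz and Yor (1999), Chapter XI). They show that the local times on the two sides of $y$ are independent squared Bessel processes issued from $l$. The dimension is $2$ between $y$ and $M$, and $0$ elsewhere.

Thus, given the end point $y$, on both sides of the base point $y^J$ we have

$$d\ell=2\sqrt\ell\,d\tilde B+\beta\,dx,\qquad\int_J\beta^2\,dx<\infty\quad\text{a.s.}, \tag{4.2}$$

with a Brownian motion $\tilde B$ and an adapted process $\beta$. By Girsanov's theorem, such a representation persists under any probability measure dominated by $Q$. In particular it holds under the normalization of $\bar Q=\int Q_z\,\pi(dz)$.

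*Step 2: decoupling.* Replace $Q$ by an equivalent probability measure. Approximate $dQ_z/dQ$ in $L^1(\pi\otimes Q)$ by finite sums $\sum g_i(z)f_i(\ell,y)$ with $g_i\in C_c^\infty(\mathbb R^d)$. The law of $Z_{T-j}$ tends to $\pi$ in total variation. So the Markov property and Proposition 4.1 show that the law of $(G_{T-j},\ell,X_T)$ on $A_{T,j}$ converges to $\mathcal N\otimes\bar Q$ in total variation.

*Step 3: adding the final piece.* Put $u_T=\sqrt{T\mu}$. Then $G_T$ is obtained by substituting $G=G_{T-j}$ in

$$\tilde G_T=\sqrt{(u_{T-j}+G)^2+\ell}-u_T.$$

Let $(\ell,y)$ be distributed according to the normalization of $\bar Q$, and condition on $y$. Let $G$ be independent of $\ell$, with law $\gamma_J$ based at $y^J$. Then $\tilde G_T\to G$ uniformly. Given $\ell(y^J)$, the initial value of $\tilde G_T$ is the image of $G(y^J)$ under maps that tend to the identity locally in $C^1$. Its law thus tends to $N(0,1)$ in total variation.

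With probability tending to one, $u_{T-j}+G$ is positive on $J$. By (4.2) and Itô's formula, as long as it is positive, $\tilde G_T$ is a Brownian motion with drift

$$\frac{(u_{T-j}+G)u'_{T-j}+\beta/2}{\sqrt{(u_{T-j}+G)^2+\ell}}-u'_T,$$

where derivatives are taken in the direction away from $y^J$. The $L^2(J)$-norm of this drift is almost surely $O(T^{-1/2})$.

Apply Lemma 3.5 with $r=d\mathcal N/d\gamma_J$. It shows that if $G$ has law $\mathcal N$ instead, then the conditional law of $\tilde G_T$ given $y$ tends to $\mathcal N$ in total variation. Integrating over $y$ and using Step 2 completes the proof. $\square$

### 4.3 Proof of Theorem 2.1

The model $P_{\theta_0}$ satisfies (A1)–(A3) with $d=1$. Since $\mu_0=\mu$ on $J$, the pair $(G_T,X^J_T)$ is the same one-to-one function of $S_T$ under both laws. The images of $\mu$ and $\mu_0$ under $x\mapsto x^J$ coincide; call this measure $\bar\mu$.

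By Theorem 2.2, the two laws of $(G_T,X^J_T)$ converge in total variation to $\mathcal N\otimes\bar\mu$ and $\mathcal N_0\otimes\bar\mu$, where $\mathcal N$ and $\mathcal N_0$ are equivalent. This gives mutual contiguity. Part (i) follows by applying it to the events $\{\Pi_T(B_T\mid X^T)>\epsilon\}$.

For (ii) we first work under $P_{\theta_0}$. Put $\Delta_T(f)=T^{-1/2}\int_0^Tf(X_t)\,dW_t$. Along a subsequence of any given sequence, $U_T$, $G_T$ and the variables $\Delta_T(f)$, for bounded $f$, converge jointly in distribution to $(U,G,\Delta)$. Here $\Delta$ is an isonormal process on $L^2(\mu_0)$.

The log-likelihood ratio of $P_{\theta_0+f/\sqrt T}$ to $P_{\theta_0}$ is $\Delta_T(f)-\frac12\int f^2\mu_0+o_P(1)$. By Le Cam's third lemma and the assumption, for bounded continuous $\varphi$,

$$\mathbb E\big[\varphi(U)e^{\Delta(f)-\frac12\int f^2\mu_0}\big]=\mathbb E\varphi(U),\qquad f\in C_c^\infty(\mathbb R).$$

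These exponentials span a dense subspace of the square integrable functions of $\Delta$. Hence $U$ is independent of $\Delta$.

For $f\in C(J)$, let $\bar f=f1_J-\int_Jf\mu_0$, and define $u$ by $u'(x)=2\mu_0(x)^{-1}\int_{-\infty}^x\bar f\mu_0$. The condition on $\theta_0$ at infinity makes $u'$ bounded. Since $\frac12u''+\theta_0u'=\bar f$, Itô's formula gives

$$T^{-1/2}\int_0^T\bar f(X_t)\,dt=-\Delta_T(u')+o_P(1).$$

By the identity in Step 5 of Section 4.1, $2\int_Jf\sqrt\mu\,G=-\Delta(u')$. So $G$ is a function of $\Delta$, and it is independent of $U$.

Finally, choose a bounded continuous $r$ within $\epsilon$ of $d\mathcal N/d\mathcal N_0$ in $L^1(\mathcal N_0)$. By the convergence in total variation,

$$\limsup_{T\to\infty}\big|\mathbb E_P\varphi(U_T)-\mathbb E_{\theta_0}[\varphi(U_T)r(G_T)]\big|\le\epsilon\|\varphi\|_\infty.$$

By independence, the second expectation tends to $\mathbb E\varphi(U)\int r\,d\mathcal N_0$. Letting $\epsilon\to0$ proves (ii). $\square$

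### 4.4 Proof of Corollary 2.3

By Theorem 2.1(i), case (b) follows from case (a) applied to a Markov version. In case (a), write $f=(\theta-\theta_0)1_J$ and

$$\|f\|_T^2=\int_0^T\frac{f^2}{\sigma^2}(X_t)\,dt,\qquad\mathcal L(f)=\exp\Big(\int_0^T\frac f\sigma(X_t)\,dW_t-\frac12\|f\|_T^2\Big).$$

Then $\|f\|_T^2\le CT\|f\|_\infty^2$ and $\mathbb E\mathcal L(f)=1$. Because $\theta$ vanishes outside $J$, the likelihood equals $\mathcal L(f)$ times a factor that does not involve $\theta$.

Let $\varepsilon$ be a large multiple of $T^{-\alpha/(1+2\alpha)}$, and put $N=T\varepsilon^2$. We use Theorems 2.1 and 4.3 of Van der Vaart and Van Zanten (2008), rescaled to $J$ as in Lemma 4.1 of Panzar and Van Zanten (2009). They provide, for every $A>1$ and large $T$, sets $\Theta\subset C(J)$ such that

$$\Pi(\|f\|_\infty<2\varepsilon)\ge e^{-N},\qquad\Pi(\Theta^c)\le e^{-AN},$$

and such that $\Theta$ has a uniform $3\varepsilon$-net with at most $e^{6AN}$ points. For $\theta\in\Theta$, let $f^\circ$ correspond to a nearest point of the net.

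By Jensen's inequality on $\{\|f\|_\infty<2\varepsilon\}$, we have $\int\mathcal L(f)\,d\Pi\ge e^{-C_1N}$ with probability tending to one, where $C_1$ does not depend on $A$. Take $A=C_1+2$. By Markov's inequality, with probability tending to one,

$$\int_{\Theta^c}\mathcal L(f)\,d\Pi\le e^{-(C_1+1)N},\qquad\int_\Theta\mathcal L(f-f^\circ)\,d\Pi\le e^N,\qquad\max\mathcal L(f^\circ/4)\le e^{(6A+1)N}.$$

From $\|f^\circ\|_T^2\le2\|f\|_T^2+2\|f-f^\circ\|_T^2$ we get

$$\mathcal L(f)\le\mathcal L(f-f^\circ)\,\mathcal L(f^\circ/4)^4\exp\Big(\tfrac34\|f-f^\circ\|_T^2-\tfrac14\|f\|_T^2\Big).$$

Hence the posterior mass of $\{\|f\|_T^2>K'N\}$ is at most $e^{-N}+e^{(C_2-K'/4)N}$ for a constant $C_2$. This tends to zero for large $K'$.

The occupation density of $X$, divided by $T$, converges in probability to the positive invariant density, uniformly on $J$ (Van Zanten (2003)). So for some $c>0$, with probability tending to one, $\|f\|_T^2\ge cT\|f\|_{L^2(J)}^2$ for all $f$ simultaneously. This proves the corollary. $\square$
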